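# Inducing Arbitrary Resource Preferences with Small MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose actions require resources values a bundle at the expected reward of the best policy that the bundle makes executable. Dolgov and Durfee showed that every non-decreasing utility function on $N$ bundles arises in this way from a Markov decision process (MDP) with $N+1$ states. We show that $O(\sqrt N)$ states, with at most two actions in each, suffice to induce every strictly increasing utility function exactly, and every non-decreasing one to any desired accuracy. The number of state-action pairs is then optimal up to a constant factor. For the exact representation of all non-decreasing functions, ties included, we lower the exponent of $N$ from $1$ to $4/7$. It follows that a combinatorial auction of $n$ items can be written as an MDP-based mixed integer program with $n$ binary and $O(2^{n/2})$ continuous variables per agent.

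## 1. Introduction

Any method for allocating resources needs a language in which agents can say what the resources are worth to them. Such languages are judged by which preferences they express, and by how concisely they do so (Nisan, 2000). Dolgov and Durfee (2006) proposed that an agent describe its planning problem, in the form of an MDP whose actions are enabled by resources. A single mixed integer linear program (MILP) then finds both the allocation and the policies. It has one continuous variable for each state-action pair of each agent.

The generality of this approach rests on their Theorem 1. With $n$ resource types and $m$ units of each, there are $N=(m+1)^n$ bundles, and the theorem says that every non-decreasing utility function on them is induced by some MDP. The proof uses $N+1$ states and $mn+1$ actions, and the authors note an alternative with two states and one action per bundle. Both MDPs have at least as many state-action pairs as there are bundles. We know of no smaller general construction.

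Our main result is that *the square root of the number of bundles is sufficient and necessary*. This holds for the exact representation of strictly increasing utilities, and for arbitrarily accurate representation of non-decreasing ones. Under precisely the hypothesis of Dolgov and Durfee, we obtain an exact representation with $O(mnN^{4/7}\log N)$ states. For $n$ distinct items ($m=1$), the numbers of state-action pairs compare as follows.

| Utilities and accuracy | Previous bound | New bound | Lower bound |
|---|---|---|---|
| strictly increasing, exact | $O(2^n)$ | $O(2^{n/2})$ | $2^{n/2}-1/2$ |
| non-decreasing, arbitrarily small error | $O(2^n)$ | $O(2^{n/2})$ | $2^{n/2}-1/2$ |
| non-decreasing, exact | $O(2^n)$ | $O(n^2 2^{4n/7})$ | $2^{n/2}-1/2$ |

Square-root bounds are known in models that can negate or subtract. Examples are circuits of unbounded fan-in (Dančík, 1996), polytopes separating subsets of the cube (Hrubeš & Talebanfard, 2021), and neural networks that memorize data (Yun, Sra, & Jadbabaie, 2019; Vershynin, 2020). We borrow their idea of splitting the input in two and storing the table in the connections between the halves. Their constructions do not carry over directly, because an MDP can only maximize and average.

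In this respect an MDP resembles a neural network with nonnegative weights, and that restriction can be costly. Monotone threshold networks need linearly many neurons to interpolate some monotone data sets (Mikulincer & Reichman, 2022). Monotone maxout networks sometimes need to be exponentially larger than unrestricted ones (Hertrich & Stargalla, 2026).

Several of our tools are also borrowed. That a change of utility scale can give higher-order differences a fixed sign is familiar in decision theory (Kreps, 1979; Chambers & Echenique, 2009). That monotone circuits can generate far more linear pieces than they have gates appears in the work of Hrubeš and Yehudayoff (2021). Our lower bound counts parameters, as Fiorini, Rothvoß, and Tiwary (2012) did for polygons. The treatment of ties uses random hitting sets and cover-free families (Kautz & Singleton, 1964), and it obtains a limited form of negation in the spirit of Berkowitz (1982).

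Section 2 fixes the model. Section 3 states the results and explains the constructions, Section 4 applies them to auctions, and Section 5 discusses their limits. The proofs are collected in Appendix A.

## 2. Markov Decision Processes with Resources

Let $m\ge1$ and $n\ge2$. The set of bundles is $Z=\{0,\dots,m\}^n$, ordered coordinatewise, and $N=|Z|$. A function $f:Z\to\mathbb R$ is *non-decreasing* if $z\le z'$ implies $f(z)\le f(z')$. It is *strictly increasing* if this inequality is strict whenever also $z\ne z'$. Incomparable bundles may have equal utilities in either case. We write $[\cdot]$ for the indicator of a condition.

A resource-parameterized MDP consists of:

- finite sets $\mathcal S$ of states and $\mathcal A$ of actions, with a set of applicable actions in each state;
- transition probabilities $p(\sigma|s,a)$ and a reward $r(s,a)\in\mathbb R$ for each applicable pair $(s,a)$;
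- the amount $\rho(a,o_i)$ of resource $o_i$ that action $a$ requires;
- an initial distribution $\alpha$ and a discount factor $\gamma\in(0,1)$.

Every state has an applicable action that requires no resources. Let $\Pi(z)$ be the set of stationary policies that use only actions with $\rho(a,o_i)\le z_i$ for all $i$. The *induced utility function* is
$$V(z)=\max_{\pi\in\Pi(z)}U_\gamma(\pi,\alpha),$$
where $U_\gamma$ is the total expected discounted reward. A deterministic policy attains this maximum (Puterman, 1994, Theorem 6.2.10). As in the original representation theorem, capacity constraints play no role.

The *size* $K$ of an MDP is its number of applicable state-action pairs. We call an MDP *two-way* if:

- it has a single initial state and is acyclic apart from an absorbing sink;
- at most two actions are applicable in each state;
- its actions are $a_0$ and $a_0'$, which require nothing, and $a_{ij}$ for $1\le i\le n$ and $1\le j\le m$, which requires $j$ units of $o_i$.

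This is the action set of Dolgov and Durfee with one more free action. A two-way MDP has size at most $2|\mathcal S|$.

## 3. Agent Model: The Size of an Inducing MDP

All implied constants in the following statements are absolute.

**Theorem 1** *For every strictly increasing $f:Z\to\mathbb R$ and every $\gamma\in(0,1)$, there is a two-way MDP with $O(\sqrt N)$ states whose induced utility function is $f$. For every non-decreasing $f$ and every $\varepsilon>0$, there is such an MDP with $f\le V\le f+\varepsilon$.*

**Proof:** Given in Appendix A.2. □

The bound does not depend on $\varepsilon$ or on the values of $f$. It cannot be improved by allowing cycles, more actions, or arbitrary resource requirements.

**Theorem 2** *The utility functions induced by MDPs with $(K+1)|\mathcal S|<N$ all lie in one closed subset of $\mathbb R^Z$ of measure zero. Hence, for almost every strictly increasing $f$, there is an $\varepsilon>0$ such that every MDP with $\max_z|V(z)-f(z)|\le\varepsilon$ satisfies*
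$$K>\sqrt N-\tfrac12\qquad\text{and}\qquad|\mathcal S|\ge\sqrt{N/(|\mathcal A|+1)}.$$

**Proof:** Given in Appendix A.3. □

The third result allows additional resources to be worthless, and still permits no error.

**Theorem 3** *For every non-decreasing $f:Z\to\mathbb R$ and every $\gamma\in(0,1)$, there is a two-way MDP with $O(mnN^{4/7}\log N)$ states whose induced utility function is $f$.*

**Proof:** Given in Appendix A.4. □

### 3.1 Programs for Losses

It is convenient to minimize losses and to postpone the normalization of probabilities. A *program* of length $\ell$ is a sequence of functions $g_1,\dots,g_\ell:Z\to[0,\infty)$, each obtained by one of two kinds of step:

- A *sum step* sets $g_t=c+\sum_{l<t}w_lg_l$, with $c\ge0$ and all $w_l\ge0$.
- A *choice step* takes two earlier functions $g,g'$ and a condition $z_i\ge j$, where $0\le j\le m$. It sets $g_t=\min(g,g')$ where the condition holds and $g_t=g$ elsewhere. With $j=0$ this is an ordinary minimum.

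The program *computes* $g_\ell$.

**Lemma 1** *If a program of length $\ell$ computes $g$, then for every $C\in\mathbb R$ and $\gamma\in(0,1)$, the function $C-g$ is induced by a two-way MDP with $\ell+1$ states.*

**Proof:** Given in Appendix A.1. □

### 3.2 From Ranks to Values

Define the *rank* of a bundle by
$$\operatorname{rk}(z)=|\{z'\in Z:f(z')>f(z)\}|.$$
Both constructions first compute $B^{\operatorname{rk}}$ for a large number $B$, and then convert it into the loss $C-f$.

For strictly increasing $f$, the first stage works as follows. The agent exhibits its holdings of half of the resources. Chance then selects a vector $y'$, and the agent pays a penalty if its holdings $y$ of the other half satisfy $y\le y'$. To produce a general loss function in this way, one would need negative probabilities. The function $B^{\operatorname{rk}}$ falls so steeply that positive ones suffice.

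**Example 1** *Let $x$ indicate a truck and $y$ a forklift, and let the bundles $00,01,10,11$ be worth $0,1,5,9$. Their ranks are $3,2,1,0$, so $4^{\operatorname{rk}}$ takes the values $64,16,4,1$. This is the better of two options: the loss $16+48[y\le0]$, which is always available, and the loss $1+3[y\le0]$, which requires the truck. Both options use the same state to test for the forklift.* □

The second stage is a lookup in a table of $N$ values. The agent chooses one of about $\sqrt N$ blocks of ranks. A further $O(\sqrt N)$ states, shared among the blocks, determine the position within the block.

Ties are harder. If $z\le z'$ and $V(z)=V(z')$, then every state reached by an optimal policy for $z$ must have the same optimal value under both bundles. Small discrepancies therefore cannot be rounded away. For Theorem 3 we instead compute the rank exactly, beginning with its leading binary digits.

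## 4. Multiagent Resource Allocation

Let each agent $\mu\in\mathcal M$ have a non-decreasing utility $f^\mu$ on $\{0,1\}^n$, and let $\widehat\rho(o_i)$ be the supply of resource $o_i$. Given an MDP for each agent, and no capacity constraints, the winner-determination MILP of Dolgov and Durfee can be written as
$$\begin{aligned}
\max\ &\sum_\mu\sum_{s,a}r^\mu(s,a)\,x^\mu(s,a)\\
\text{subject to: }&\sum_a x^\mu(\sigma,a)-\gamma\sum_{s,a}p^\mu(\sigma|s,a)\,x^\mu(s,a)=\alpha^\mu(\sigma)&&\forall\mu,\sigma;\\
&(1-\gamma)\sum_{s,a}\rho(a,o_i)\,x^\mu(s,a)\le z_i^\mu&&\forall\mu,i;\\
&\sum_\mu z_i^\mu\le\widehat\rho(o_i)&&\forall i;\\
&x^\mu\ge0,\quad z^\mu\in\{0,1\}^n&&\forall\mu.
\end{aligned}$$
The sums range over applicable pairs. Once the bundles $z^\mu$ are fixed, what remains is the standard linear program of each agent's restricted MDP, so the optimum is $\sum_\mu V^\mu(z^\mu)$.

With the MDPs of Theorem 1, this MILP has $n|\mathcal M|$ binary variables and $O(2^{n/2}|\mathcal M|)$ continuous variables and constraints. It overstates the welfare of any allocation by at most $|\mathcal M|\varepsilon$. There are finitely many allocations, so for small enough $\varepsilon$ every optimal solution maximizes the true welfare.

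For integer utilities, $\varepsilon=1/(|\mathcal M|+1)$ suffices, and each agent can prepare its MDP independently. Rounding down then recovers the exact values needed for Vickrey-Clarke-Groves payments.

## 5. Limitations and Conclusions

We have determined, up to a constant factor, how many state-action pairs are needed to induce strictly increasing preferences, or to approximate non-decreasing ones arbitrarily well. For exact representation with ties we have not determined the optimal exponent. For fixed $m$ it lies between $1/2$ and $4/7$.

The savings are in states, actions, and MILP variables. An arbitrary utility function still has $N$ free parameters, which our MDPs keep in their transition probabilities. These probabilities can be extremely small, and rewards can be large and negative, as the model permits. We therefore make no claim about the running time of numerical solvers.

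## Appendix A. Proofs

### A.1 Proof of Lemma 1

Create a state $s_t$ for each step, and a sink in which $a_0$ loops with zero reward. A sum step offers its expression under action $a_0$. A choice step offers $g$ under $a_0$, and offers $g'$ under $a_{ij}$, or under $a_0'$ if $j=0$.

Choose positive numbers $\lambda_1,\dots,\lambda_\ell$ in order. An action in $s_t$ that offers the expression $c+\sum_lw_lg_l$ has reward $-\lambda_tc$. It moves to $s_l$ with probability $\lambda_tw_l/(\gamma\lambda_l)$, and otherwise to the sink. For small enough $\lambda_t$ these are valid probabilities.

By induction and the Bellman equation, the optimal value of $s_t$ under bundle $z$ is $-\lambda_tg_t(z)$. Start in $s_\ell$, divide all rewards by $\lambda_\ell$, and add $(1-\gamma)C$ to every reward, including that of the sink. The induced utility is $C-g_\ell$. □

### A.2 Proof of Theorem 1

We use two elementary constructions.

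**(a)** Let $y$ be a group of coordinates, ranging over a set $Y$. All the indicators $[y\le y']$, $y'\in Y$, can be computed together in $O(|Y|)$ steps. Start from the constant $1$ and extend prefixes of $y'$ one coordinate at a time, using a choice step that offers the constant $0$ when $y_i\ge y_i'+1$. No step is needed if $y_i'=m$. There are at most $2|Y|$ prefixes.

**(b)** Given functions $Q_0,\dots,Q_q$ and thresholds $0=j_0<\dots<j_q\le m$, a chain of $q$ choice steps computes $\min\{Q_l:z_i\ge j_l\}$. Repeating this one coordinate at a time handles any family indexed by a product of such threshold lists, using fewer steps than the family has members.

**Lemma 2** *If $k:Z\to\{0,1,2,\dots\}$ is strictly decreasing and $B\ge2^n$, then $u=B^k$ has a program of length $O(\sqrt N)$.*

**Proof:** Write $z=(x,t,y)$, where $x\in X$ and $y\in Y$ each consist of $\lfloor n/2\rfloor$ coordinates. If $n$ is odd, $t$ is the remaining coordinate and $h=\lceil\sqrt{m+1}\rceil$. If $n$ is even, $t=0$ is a dummy coordinate and $h=1$. In both cases $h|X|=h|Y|\le2\sqrt N$ and $h^2=O(\sqrt N)$. Divide the range of $t$ into at most $h$ nonempty blocks $I_b=\{t:\lfloor t/h\rfloor=b\}$, and let $\bar t_b=\max I_b$.

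Fix $x'\in X$ and a block $b$. For $v\in I_b\times Y$, put
$$w(v)=\sum_e(-1)^{|e|}u(x',v+e),$$
where $e$ ranges over the $0/1$ vectors with $v+e\in I_b\times Y$. There are fewer than $2^n$ terms with $e\ne0$, and each has absolute value at most $u(x',v)/B$. Hence $w(v)>0$. Telescoping in each coordinate gives
$$u(x',t,y)=\sum_{t'\in I_b,\ y'\in Y}w(t',y')\,[t\le t']\,[y\le y']\qquad(t\in I_b).\tag{1}$$

We replace $[t\le t']$ by functions that different blocks can share. For $0<\eta<1$ and $0\le i<h$, let $\beta_i(t)=\eta^{\lceil(t-i)/h\rceil}$. This function is non-increasing and takes at most $h+1$ values, all in $(0,1]$. By (b), applied to constants, all the $\beta_i$ together cost $O(h^2)$ steps. The products
$$\beta_i(t)\,[y\le y']=\min\big(\beta_i(t),[y\le y']\big)$$
cost another $O(h|Y|)$ steps, by (a).

Set $\theta_{\bar t_b}=1$. For $t'=bh+i\in I_b$ with $t'<\bar t_b$, set
$$\theta_{t'}(t)=\frac{\eta^{-b}\beta_i(t)-\eta}{1-\eta}.$$
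For $t\in I_b$ we have $\theta_{t'}(t)=[t\le t']$. For $t'<\bar t_b<t$ we have $-\eta/(1-\eta)\le\theta_{t'}(t)\le0$. Define
$$Q_{x',b}=\sum_{t'\in I_b,\ y'\in Y}w(t',y')\,\theta_{t'}(t)\,[y\le y'].$$
After expansion, the products $\beta_i(t)[y\le y']$ have nonnegative coefficients. The coefficient of $[y\le y']$ tends to $w(\bar t_b,y')>0$ as $\eta\to0$. So $Q_{x',b}$ is a single sum step when $\eta$ is small.

By (1), $Q_{x',b}=u(x',t,y)$ for $t\in I_b$. For $t>\bar t_b$, its limit as $\eta\to0$ is $u(x',\bar t_b,y)$, which strictly exceeds $u(x',t,y)$. There are finitely many cases, so one sufficiently small $\eta$ serves for all $x'$ and $b$. Then
$$Q_{x',b}(z)\ge u(x',t,y)\ge u(z)\qquad\text{whenever }x'\le x\text{ and }bh\le t,$$
with equality throughout if $x'=x$ and $t\in I_b$. Therefore
$$u(z)=\min\{Q_{x',b}(z):x'\le x,\ bh\le t\},$$
and (b) computes this minimum in fewer than $h|X|$ steps. □

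**Lemma 3** *Let $0<d_0<\dots<d_{N-1}$, and let $B$ be sufficiently large. A program that computes $u=B^k$, where $k:Z\to\{0,\dots,N-1\}$, can be extended by $O(\sqrt N)$ steps to compute $z\mapsto d_{k(z)}$.*

**Proof:** Let $h=\lceil\sqrt N\rceil$. Continue the sequence, strictly increasing, up to $d_{h^2-1}$, and put $d_{-1}=0$. Block $b\in\{0,\dots,h-1\}$ consists of the integers $hb+i$ with $0\le i<h$.

We treat even and odd blocks separately. With $c$ ranging over the blocks of one parity, define
$$F=\sum_cB^{hc/2}\min(1,B^{-hc}u),\qquad G=\sum_cB^{hc/2}\min(B^{h-1},B^{-hc}u),$$
$$F_j=\min(F,B^{-j}G)\qquad(0\le j<h).$$
These functions cost $O(h)$ steps.

Let $k=hb+i$, where $b$ has the chosen parity. The term $c=b$ contributes $B^{hb/2}$ to $F$ and $B^{hb/2+i}$ to $G$. For $l\ge1$, in either sum, the term $c=b-2l$ is at most $B^{hb/2-hl+h-1}$, and the term $c=b+2l$ is at most $B^{hb/2-hl+i}$. Both bounds are at most $B^{hb/2-1}$. Consequently,
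$$B^{-hb/2}F_j\longrightarrow[i\ge j]\qquad\text{as }B\to\infty.\tag{2}$$

For each block $b$, use the $F_j$ of its parity to form
$$Q_b=d_{hb-1}+B^{1/2-h(b+1)}u+\sum_{j=0}^{h-1}w_{bj}B^{-hb/2}F_j.$$
We require $Q_b=d_k$ at each of the $h$ values of $k$ in block $b$. This is a square linear system in the $w_{bj}$. On the block, the second term of $Q_b$ is at most $B^{-1/2}$. By (2), the matrix of the system tends to the invertible triangular matrix with entries $[i\ge j]$. For large $B$ there is thus a unique solution, and
$$w_{bj}\longrightarrow d_{hb+j}-d_{hb+j-1}>0.$$
So $Q_b$ is a valid sum step.

If $k<hb$, then $Q_b\ge d_{hb-1}\ge d_k$. If $k\ge h(b+1)$, then $Q_b\ge B^{1/2}\ge d_k$ for large $B$. Hence $\min_bQ_b=d_k$ for every $k$. □

To prove the theorem, take $C>\max f$. The loss $C-f$ is a positive, strictly increasing function of the rank. Filling in values for ranks that do not occur, we can write
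$$C-f(z)=d_{\operatorname{rk}(z)},\qquad0<d_0<\dots<d_{N-1}.\tag{3}$$
If $f$ is strictly increasing, its rank function is strictly decreasing. Lemmas 2, 3 and 1, with $B$ large, then give the required MDP. If $f$ is only non-decreasing, apply this result to $f(z)+\varepsilon\sum_iz_i/(mn)$. □

### A.3 Proof of Theorem 2

Fix the states and applicable pairs of an MDP. Its numerical parameters are $K$ rewards, $K(|\mathcal S|-1)$ free transition probabilities, $|\mathcal S|-1$ free initial probabilities, and $\gamma$. Their total number is $(K+1)|\mathcal S|$.

Fix also a deterministic policy $\pi_z$ for each bundle $z$, with transition matrix $P_z$ and reward vector $r_z$. The $N$ policy values
$$\alpha^T(I-\gamma P_z)^{-1}r_z$$
are rational functions of the parameters, and their denominators do not vanish at any valid MDP. If $(K+1)|\mathcal S|<N$, these functions are algebraically dependent. So some nonzero polynomial in $N$ variables vanishes on every resulting vector of values.

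Up to relabeling, there are finitely many choices of states, pairs and policies with $(K+1)|\mathcal S|<N$. Whatever the resource requirements, the induced utility arises from one such choice. The product of the corresponding polynomials therefore vanishes on all these utilities. Its zero set is closed and has measure zero.

The strictly increasing functions form a nonempty open set, and almost every one of them is at positive distance from that zero set. An MDP that comes closer than this distance must have $(K+1)|\mathcal S|\ge N$. Since $|\mathcal S|\le K\le|\mathcal S||\mathcal A|$, this gives $(K+\frac12)^2>N$ and $|\mathcal S|^2(|\mathcal A|+1)\ge N$. □

### A.4 Proof of Theorem 3

Here the rank function is only known to be non-increasing. For $k:Z\to\{0,\dots,L-1\}$, let $\chi(k)$ be the least $\ell$ such that $B^k$ has a program of length at most $\ell$ for all sufficiently large $B$. By (3) and Lemmas 3 and 1, it suffices to prove
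$$\chi(\operatorname{rk})=O(mnN^{4/7}\log N).\tag{4}$$

A *$k$-circuit* is a sequence of predicates on $Z$, called gates. Each gate is one of the following:

- a resource test $z_i\ge j$;
- a test $k(z)\in T$, for an arbitrary set $T$;
- the OR of two earlier gates;
- the AND of any set of earlier gates.

Constants, including empty ANDs and ORs, count as gates of the second kind. Those gates need not be monotone in $z$. The next lemma shows that a program can nevertheless use them once it has computed $k$.

**Lemma 4** *Suppose that a $k$-circuit with $q$ gates contains gates $\varphi_0,\dots,\varphi_{\Delta-1}$, the last of which is always true. Let*
$$k'(z)=\Delta k(z)+\min\{i:\varphi_i(z)\text{ is true}\}.$$
*Then $\chi(k')\le\chi(k)+O(L+q+\Delta)$.*

**Proof:** Fix $B\ge2q^q$ and put $W=B^\Delta$. For the $l$-th gate we compute a function $P_l$ such that
$$P_l=W^k\ \text{ where the gate is true},\qquad P_l\ge\frac{W^{k+1}}{2q^l}\ \text{ where it is false}.\tag{5}$$
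The second bound is at least $W^{k+1}/B\ge W^k$.

For a gate $k\in T$, take the function equal to $W^k$ when $k\in T$ and to $W^{k+1}/2$ otherwise. We will also use $W^k$ and $W^{k+1}/2$ themselves. All of these are positive and strictly increasing in $k$.

To compute them, first compute $A^k$ for a large $A$, and then $\min(1,A^{k-j})$ for $0\le j<L$. As $A\to\infty$, the latter functions tend to $[k\ge j]$, which form a basis for the functions on $\{0,\dots,L-1\}$. A positive, strictly increasing function has positive coefficients in that basis. By continuity, for large enough $A$, each of our finitely many functions is a positive combination of the $\min(1,A^{k-j})$. Each therefore costs one sum step.

The other gates cost one step each:

- For $z_i\ge j$, use a choice step with that condition, $g=W^{k+1}/2$ and $g'=W^k$.
- For an OR, take the minimum of the two input functions.
- For an AND, take the average of the input functions, of which there are at most $q$.

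In each case (5) follows by induction.

Finally, $B^{k'}$ is the minimum over $i$ of $B^i$ times the function computed for $\varphi_i$. Indeed, a true $\varphi_i$ contributes $B^{\Delta k+i}$, and a false one contributes at least $B^{\Delta k+\Delta-1}\ge B^{k'}$. □

We now give a circuit for each of the leading binary digits of the rank.

**Lemma 5** *Let $\delta\ge N^{4/7}$ be an integer, and let $k=\lfloor\operatorname{rk}/(2\delta)\rfloor$. Call a bundle $z$ even if $\lfloor\operatorname{rk}(z)/\delta\rfloor$ is even. There is a $k$-circuit with $O(mnN^{4/7})$ gates whose last gate is true exactly at the even bundles.*

**Proof:** Write $z=(x,y)\in X\times Y$, where $y$ consists of $\lfloor3n/7\rfloor$ coordinates. Then
$$|Y|\le N^{3/7},\qquad|X|\le(m+1)N^{4/7}.$$
The predicates $x\ge x'$, $x\not\le x'$ and $y\not\le y'$, for all $x'\in X$ and $y'\in Y$, cost $O(mnN^{4/7})$ gates in total.

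*Step 1: a sample of $Y$.* Let $D=\lceil N^{1/7}\rceil$. For each $(x',y')$, order the vectors $y\le y'$ by increasing $\operatorname{rk}(x',y)$, breaking ties arbitrarily. Let $J(x',y')$ consist of the first $D$ of them, or of all of them if there are fewer.

A sample of $\lfloor(|Y|/D)\ln N\rfloor+1$ independent uniform elements of $Y$ misses a given $D$-element set with probability less than $1/N$. So there is a set $Y^*\subseteq Y$ of size $O(N^{2/7}\log N)$ that meets every $J(x',y')$ of size $D$.

*Step 2: coarse comparisons.* Let $\Gamma=\lceil N^{5/7}\rceil$. Define $E_{y'}(z)$ to be true if there are a vector $y^*\in Y^*$ with $y^*\le y'$ and a multiple $t$ of $\Gamma$ such that
$$\operatorname{rk}(x,y^*)<t\le2\delta k(z).\tag{6}$$
Only multiples with $0<t<N$ matter, and there are at most $N^{2/7}$ of them.

Fix $y^*$ and $t$. Since the rank is non-increasing, the left inequality of (6) is the AND of the gates $x\not\le x'$ over all $x'$ with $\operatorname{rk}(x',y^*)\ge t$. The right inequality is a test on $k$. All instances of (6) thus cost $O(N^{4/7}\log N)$ gates.

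Each $E_{y'}$ is the OR of the $E_{y''}$ for the at most $n$ immediate predecessors $y''$ of $y'$, and of any instances of (6) with $y^*=y'$. So all the $E_{y'}$ cost $O(n|Y|+N^{4/7}\log N)$ gates. Note that
$$E_y(x,y)\text{ is always false},\tag{7}$$
because $y^*\le y$ implies $\operatorname{rk}(x,y^*)\ge\operatorname{rk}(x,y)\ge2\delta k(x,y)$.

*Step 3: few values of $k$ escape the comparisons.* Define
$$H(x',y')=\{k(x',y):\ y\le y',\ (x',y)\text{ is even},\ E_{y'}(x',y)\text{ is false}\}.$$
We claim that
$$|H(x',y')|\le D+\Gamma/(2\delta)+2=O(N^{1/7}).$$
The vectors in $J(x',y')$ contribute at most $D$ values. If there are any other vectors $y\le y'$, fix $y^*\in Y^*\cap J(x',y')$ and put $\nu=\operatorname{rk}(x',y^*)$.

Each of those other vectors has $\operatorname{rk}(x',y)\ge\nu$, so $2\delta k(x',y)>\nu-2\delta$. The interval $(\nu,\nu+\Gamma]$ contains a multiple of $\Gamma$, so $E_{y'}(x',y)$ can be false only if $2\delta k(x',y)<\nu+\Gamma$. At most $\Gamma/(2\delta)+2$ values of $k$ satisfy both inequalities, which proves the claim.

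*Step 4: a cover-free family.* Let $D'=O(N^{1/7})$ be a positive integer that bounds every $|H(x',y')|$. Form a random $T\subseteq\{0,\dots,N-1\}$ by including each element independently with probability $1/(D'+1)$. For a given $j\notin H(x',y')$, the probability that $T$ contains $j$ and is disjoint from $H(x',y')$ is at least $1/(3(D'+1))$.

There are at most $N^2$ triples $(x',y',j)$. By a union bound, some family $\mathcal T$ of $O(N^{1/7}\log N)$ sets contains a suitable $T$ for each triple. For $y'\in Y$ and $T\in\mathcal T$, form
$$C_{y',T}=(y\not\le y')\ \vee\ E_{y'}\ \vee\ (k\notin T).$$
These predicates cost $O(N^{4/7}\log N)$ gates.

*Step 5: the output.* With $O(|X|)$ further gates, form
$$\bigvee_{x'\in X}\Big((x\ge x')\ \wedge\bigwedge_{\substack{y'\in Y,\ T\in\mathcal T\\T\cap H(x',y')=\varnothing}}C_{y',T}\Big).\tag{8}$$

Suppose that $z=(x,y)$ is even. Consider the term $x'=x$ and any $C_{y',T}$ in it. If the first two alternatives of $C_{y',T}$ fail at $z$, then $k(z)\in H(x,y')$ by definition, and so $k(z)\notin T$. Thus (8) is true.

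Suppose that $z=(x,y)$ is not even, and let $x'\le x$. If $k(z)$ belonged to $H(x',y)$, there would be an even bundle $z'\le z$ with $k(z')=k(z)$. That would give
$$2\delta k(z)\le\operatorname{rk}(z)\le\operatorname{rk}(z')<2\delta k(z)+\delta,$$
making $z$ even. Hence $k(z)\notin H(x',y)$, and some $T\in\mathcal T$ contains $k(z)$ and is disjoint from $H(x',y)$. The gate $C_{y,T}$ occurs in the term for $x'$, and by (7) it is false at $z$. Thus (8) is false.

Since $\log_2N\le mn$, the total number of gates is $O(mnN^{4/7})$. □

The remaining digits can be found all at once.

**Lemma 6** *Let $\Delta\ge1$ be an integer, and let $k=\lfloor\operatorname{rk}/\Delta\rfloor$. There is a $k$-circuit with $O(mn\Delta)$ gates that satisfies the hypothesis of Lemma 4 with $k'=\operatorname{rk}$.*

**Proof:** List the bundles as $z^0,\dots,z^{N-1}$ in order of non-increasing utility, and set $z^\nu=z^{N-1}$ for $\nu\ge N$. Then $\operatorname{rk}(z^\nu)\le\nu$. The bundles of rank $\nu$, if there are any, occupy consecutive positions beginning at $\nu$.

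For $0\le i<\Delta$, the predicate $z\ge z^{\Delta k(z)+i}$ equals
$$\bigwedge_{l=1}^n\bigwedge_{j=1}^m\Big((z_l\ge j)\ \vee\ \big(z_l^{\Delta k+i}<j\big)\Big).$$
The second alternative depends only on $k$, so this predicate costs $O(mn)$ gates. Let $\varphi_{\Delta-1}$ be always true, and for $i<\Delta-1$ put
$$\varphi_i=\big(z\ge z^{\Delta k+i}\big)\ \vee\ \Big(\varphi_{i+1}\wedge\big(f(z^{\Delta k+i})=f(z^{\Delta k+i+1})\big)\Big).$$
The equality is again a test on $k$.

Let $z$ have rank $\nu$. By downward induction on $i$, if $\varphi_i(z)$ is true then $f(z)\ge f(z^{\Delta k+i})$. The base case holds because $f(z)=f(z^\nu)$ and $\nu\le\Delta k+\Delta-1$. It follows that $\varphi_i(z)$ implies $\nu\le\Delta k+i$.

Conversely, let $\nu'\ge\nu$ be the position of $z$ in the list. The gate $\varphi_i$ is true at $z$ for $i=\min(\nu'-\Delta k,\Delta-1)$. Positions $\nu,\dots,\nu'$ carry equal utilities, so its truth propagates down to $i=\nu-\Delta k$. □

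We can now prove (4). Write $k_\delta=\lfloor\operatorname{rk}/\delta\rfloor$, and let $\Delta$ be the least power of two that is at least $N^{4/7}$. For $\delta\ge N$ we have $k_\delta=0$ and $\chi(k_\delta)=1$. For $\delta\ge\Delta$, the values of $k_\delta$ are at most $N^{3/7}$.

For each power of two $\delta\ge\Delta$, apply Lemma 4 to the circuit of Lemma 5, with two designated gates: (8) and the constant true. This gives
$$\chi(k_\delta)\le\chi(k_{2\delta})+O(mnN^{4/7}).$$
After $O(\log N)$ such halvings we obtain $\chi(k_\Delta)=O(mnN^{4/7}\log N)$. Lemmas 6 and 4 then give $\chi(\operatorname{rk})\le\chi(k_\Delta)+O(mnN^{4/7})$. This proves (4), and with it the theorem. □
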